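\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Makespan Bound for Scheduling Coflows\\ in Identical Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large data centers carry coflows over several network cores at once. For $m$ identical cores, no release times, and flows that cannot be split between cores, Chen and Chen (2023) gave a greedy algorithm, FLPT, with approximation ratio $\frac83-\frac{2}{3m}$ for the makespan. Their proof passes to an auxiliary machine-scheduling problem and invokes Graham's bound for the longest-processing-time rule. This paper proves the theorem directly, by one average and one pigeonhole count, and the same few lines give the smaller ratio $\frac52-\frac1{2m}$ for every $m\ge1$. The upper bounds hold when each core serves its flows preemptively in the order of assignment, and hence also when each core is scheduled optimally. As a supplement, a weighted form of the count gives the ratio $\frac73$. With arbitrary tie-breaking, no smaller constant holds for all $m$.

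\medskip
\noindent\textbf{Key words:} Coflow scheduling, identical parallel networks, makespan, approximation algorithm.
\end{abstract}

\section{Introduction}\label{sec:intro}
A data-parallel application usually cannot begin a round of computation until all transfers of the preceding round have ended. Chowdhury and Stoica~\cite{CS} named such a group of transfers a \emph{coflow}. When a data center has several switches, or \emph{network cores}, working side by side, a scheduler must choose a core for each transfer. In \emph{flow-level} scheduling the choice is made separately for each flow. In \emph{coflow-level} scheduling it is made once for a whole coflow.

Chen and Chen~\cite{CC} studied the makespan of both problems on $m$ identical cores. Their main result, Theorem~2 of~\cite{CC}, concerns the flow-level algorithm FLPT. It takes the flows from largest to smallest and puts each on the core where the loads of its two ports have the least sum. The theorem states that FLPT is a $(\frac83-\frac2{3m})$-approximation algorithm.

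Their proof builds an identical-machine instance from the flows at two ports, applies Graham's bound $\frac43-\frac1{3m}$~\cite{Graham69} to it, and compares its optimum with two single-port optima. Much of the work thus lies inside Graham's theorem. Applying that theorem also needs a further argument, since the core of an earlier flow depends on the load at its other port, and the resulting placement need not follow Graham's rule. We know of no other earlier proof.

\subsection{Our Contributions}
This paper proves the theorem with no auxiliary instance and no outside result. The idea fits in one sentence: a flow that waits longer than the optimal makespan $T^*$ has at least two predecessors at its ports on every core, counted once per shared port, and this forces its size to be at most $T^*/2$. The usual averaging bound then gives
\[
\frac{T}{T^*}\;\le\;2+\frac12\Bigl(1-\frac1m\Bigr)\;\le\;2+\frac23\Bigl(1-\frac1m\Bigr)\;=\;\frac83-\frac{2}{3m}
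\]
for the makespan $T$ of FLPT, for every $m\ge1$ and every way of breaking ties. Here and in the other upper bounds, all flows are available at time $0$, and each core serves its flows preemptively in the order of assignment or by any schedule that is no longer.

The two other ratios of~\cite{CC}, namely $3-\frac2m$ for unsorted flows (when $m\ge2$) and $2m$ at the coflow level, follow from the same preliminary inequalities. We include them for completeness. Finally, we show that $\frac73$ is the exact worst-case ratio of FLPT over all $m$ and all ways of breaking ties. The short proof does not depend on this supplement.

\subsection{Organization}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:flow} proves the main theorem. Section~\ref{sec:coflow} treats coflow-level scheduling, Section~\ref{sec:worst} determines the worst case of FLPT, and Section~\ref{sec:conclusion} concludes.

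\section{Related Work}\label{sec:related}
Graham~\cite{Graham69} analyzed the longest-processing-time rule on identical machines by combining an averaging bound with a separate treatment of large jobs. Kleinberg and Tardos~\cite[Section~11.1]{KT} present the easier ratio $\frac32$, which rests on the observation that two of any $m+1$ jobs share a machine. Our Lemma~\ref{lem:count} adapts this observation to flows with two ports.

The closest earlier two-port analysis that we know is that of Coffman, Garey, Johnson and LaPaugh~\cite{CGJL}. They obtained the ratio $\frac52$ for list scheduling of file transfers in decreasing order of size, and our argument is in the same spirit. Their theorem does not cover FLPT. In their model a transfer takes any free channel at each endpoint, whereas here it is committed in advance to the same core at both endpoints.

For coflows on one core, Shafiee and Ghaderi~\cite{SG} used preemptive list scheduling to approximate the total weighted completion time. Inequality~\eqref{eq:wait} below is the standard waiting-time bound for such schedules. For cores of different speeds, Huang \textit{et al.}~\cite{Weaver} proposed the algorithm Weaver, and Chen~\cite{Chen26} recently obtained a $3$-approximation of the makespan on packet-switched cores by iterative relaxation. For identical cores, the averaging step in our Lemma~\ref{lem:avg} is the one that Chen and Chen~\cite{CC} use for unsorted flows.

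Ferreira \textit{et al.}~\cite{Ferreira} studied the minimization of the largest port load as a routing problem in Clos networks. They gave a $\frac95$-approximation algorithm, whose analysis also bounds flow sizes by a pigeonhole count (their Claim~4.3). They further report the ratio $2$ for the sorted greedy rule that minimizes the \emph{maximum} of the two port loads. These algorithms differ from FLPT, which minimizes the \emph{sum}. Our subject is the analysis of FLPT, and we claim no new best ratio for the problem itself.

\section{Notation and Preliminaries}\label{sec:prelim}
There are $m$ cores, each a non-blocking switch with input ports $1,\dots,N$ and output ports $1,\dots,N$. Every port of every core carries at most one unit of data per unit of time. A coflow is a set of flows, and $\mathcal F$ is the set of all flows of all coflows. A flow $f$ has an input port, an output port and a size $d_f>0$. It is available at time $0$ and may be interrupted, but it must be sent through a single core. Its completion time is $C_f$, and the makespan is $T=\max_f C_f$.

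Let $T^*$ be the optimal makespan. We use only one property of an optimal schedule, which is immediate from the port capacities:
\begin{equation}\tag{P}\label{eq:P}
\text{the flows that it sends through one port of one core have total size at most $T^*$.}
\end{equation}
In particular, no flow is larger than $T^*$, and the flows at any one port have total size at most $mT^*$.

The algorithms assign the flows to cores one after another. Transmission follows the preemptive list rule: at every moment, each core scans its unfinished flows in the order of assignment and sends, at unit rate, each flow whose two ports are still free. The pseudocode in~\cite{CC} outputs only the assignment. The list rule makes explicit what the analysis there uses, namely a list-scheduling bound and the fact that later flows do not delay earlier ones. Our upper bounds remain true if each core uses any schedule that is no longer, such as an optimal one.

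Let $f$ go from input $i$ to output $j$. Just before $f$ is assigned, let $load_I(i,h)$ and $load_O(j,h)$ be the total sizes of the flows on core $h$ that use input $i$ and output $j$, respectively. The \emph{score} of core $h$ for $f$ is
\[
\ell_f(h)=load_I(i,h)+load_O(j,h).
\]
A score is a sum of flow sizes, which we call its \emph{terms}. Each earlier flow on $h$ contributes one term for each port that it shares with $f$.

Suppose that $f$ is assigned to $h$. Until $f$ finishes, core $h$ is always sending either $f$ or an earlier flow that shares a port with $f$. Hence
\begin{equation}\label{eq:wait}
C_f\le \ell_f(h)+d_f .
\end{equation}
The flows other than $f$ have total size at most $mT^*-d_f$ at each of the two ports of $f$. Hence
\begin{equation}\label{eq:sum}
\sum_{h=1}^m \ell_f(h)\le 2\,(mT^*-d_f).
\end{equation}

\section{Approximation Algorithms for Flow-level Scheduling}\label{sec:flow}

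\subsection{Algorithm}
Algorithm~\ref{alg:greedy} restates the two flow-level algorithms of~\cite{CC}. Flow-list-scheduling (FLS) takes the flows in any order. Flow-longest-processing-time-first-scheduling (FLPT) takes them in non-increasing order of size. All ties are broken arbitrarily.

\begin{algorithm}[h]
\caption{FLS and FLPT~\cite{CC}}\label{alg:greedy}
\begin{algorithmic}[1]
\Require the flow set $\mathcal F$, listed in any order (FLS) or by non-increasing size (FLPT)
\State set all loads to $0$
\For{each flow $f$ of the list, with input $i$ and output $j$}
  \State assign $f$ to a core $h$ that minimizes $\ell_f(h)=load_I(i,h)+load_O(j,h)$
  \State add $d_f$ to $load_I(i,h)$ and to $load_O(j,h)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
Write $\lambda_f=\min_h\ell_f(h)$ for the score of the core chosen for $f$. The first lemma holds for any order of the flows.

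\begin{lemma}\label{lem:avg}
Under FLS or FLPT, every flow $f$ satisfies
\[
C_f\;\le\;\lambda_f+d_f\;\le\;2T^*+\Bigl(1-\frac2m\Bigr)d_f .
\]
\end{lemma}
\begin{proof}
The first inequality is~\eqref{eq:wait}. The least score is at most the average score, which by~\eqref{eq:sum} is at most $2T^*-2d_f/m$.
\end{proof}

Substituting $d_f\le T^*$ gives the guarantee for FLS.

\begin{theorem}\label{thm:FLS}
For $m\ge2$, the makespan of FLS under the list rule is at most $(3-\frac2m)T^*$.\footnote{The corresponding step in~\cite{CC} also needs $m\ge2$. For $m=1$ the ratio $1$ holds trivially if the core is scheduled optimally, but it fails under the list rule: the unit flows $(1,1),(3,2),(2,1),(2,2)$, in this order, take time $3$, while $T^*=2$. The result for FLPT has no such exception.}
\end{theorem}

The next lemma replaces both the auxiliary instance and Graham's bound.

\begin{lemma}\label{lem:count}
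Under FLPT, if $\lambda_f>T^*$, then $d_f\le T^*/2$.
\end{lemma}
\begin{proof}
All $m$ scores exceed $T^*$ and no flow does, so each score has at least two terms. Of these $2m$ or more terms, at least $m$ come from the same port of $f$. Counting $f$ itself, that port has $m+1$ flows of size at least $d_f$. An optimal schedule puts two of them on one core, so $2d_f\le T^*$ by~\eqref{eq:P}.
\end{proof}

The main theorem follows from the two lemmas.

\begin{theorem}\label{thm:FLPT}
For every $m\ge1$, the makespan of FLPT under the list rule satisfies
\[
T\;\le\;\Bigl(\frac52-\frac1{2m}\Bigr)T^*\;\le\;\Bigl(\frac83-\frac2{3m}\Bigr)T^* .
\]
\end{theorem}
\begin{proof}
Let $f$ be a flow that finishes last. If $\lambda_f\le T^*$, then $T\le\lambda_f+d_f\le2T^*$. Otherwise $d_f\le T^*/2$ by Lemma~\ref{lem:count}, and Lemma~\ref{lem:avg} gives $T\le 2T^*+(1-\frac1m)d_f\le 2T^*+\frac12(1-\frac1m)T^*$. In both cases
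\[
\frac{T}{T^*}\le 2+\frac12\Bigl(1-\frac1m\Bigr)\le2+\frac23\Bigl(1-\frac1m\Bigr),
\]
and these are the two stated ratios.
\end{proof}

\section{Approximation Algorithm for Coflow-level Scheduling}\label{sec:coflow}
In this section all flows of a coflow must use the same core, and $T^*$ is the optimum under this restriction. The algorithm coflow-list-scheduling (CLS) of~\cite{CC} assigns whole coflows greedily. As the argument in~\cite{CC} already shows, its guarantee does not depend on how the cores are chosen.

\begin{theorem}\label{thm:CLS}
Under the list rule, every assignment of coflows to cores has makespan at most $2mT^*$. In particular, this holds for CLS.
\end{theorem}
\begin{proof}
Property~\eqref{eq:P} still holds, and~\eqref{eq:wait} and~\eqref{eq:sum} are valid for any assignment and any order of the flows. They give $C_f\le2(mT^*-d_f)+d_f\le2mT^*$ for every $f$.
\end{proof}

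\section{The Worst Case of FLPT}\label{sec:worst}
This supplementary section shows how far the counting argument can go. Counting the largest flows twice improves the constant.

\begin{lemma}\label{lem:upper}
For every $m\ge1$, the makespan of FLPT under the list rule is at most $\frac73T^*$.
\end{lemma}
\begin{proof}
Let $f$ be any flow and put $d=d_f$. If $d\le T^*/3$, then Lemma~\ref{lem:avg} gives $C_f\le\frac73T^*$. Suppose that $d>T^*/3$, and consider only $f$ and the earlier flows, all of which have size at least $d$. Give such a flow weight $1$ if its size is at most $T^*-d$, and weight $2$ otherwise.

By~\eqref{eq:P}, an optimal schedule sends at most two of these flows through one port of one core, and if it sends two, both have weight $1$. So their total weight at each port is at most $2m$. After $f$ is removed, the terms of the $m$ scores have total weight at most $2(2m-1)<4m$, and some score has weight at most $3$. That score is at most $3(T^*-d)$ if it has no term of weight $2$, and at most $T^*+(T^*-d)$ if it has one. Therefore
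\[
C_f\le\lambda_f+d\le\max\{3T^*-2d,\;2T^*\}\le\tfrac73T^*.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lower}
For every integer $q\ge1$, there is an instance with one coflow, $m=4q+5$ cores and $T^*=3q+1$ on which FLPT, with suitable tie-breaking, puts load $7q$ on one port of one core.
\end{lemma}
\begin{proof}
The \emph{main} flows leave input port $1$, and each has its own output port and a \emph{target} core. Divide cores $1,\dots,m-1$ into $q+1$ groups of four, indexed by $x=q,\dots,2q$. Each core of group $x$ is the target of two main flows, of sizes $x$ and $3q-x$. Core $m$ is the target of seven main flows of size $q$. The output port of each main flow also receives $m-1$ \emph{blockers} of size $3q+1$, each from an input port used by no other flow.

FLPT assigns the blockers first. A blocker has score $0$ on every core where its output port is still empty. Ties can therefore be broken so that the blockers of each main flow occupy all cores except its target. Let the seven flows with target $m$ come last, which is allowed because they have the smallest size. By induction, every main flow goes to its target. If the target is not $m$, the score is at most $2q$ there and at least $3q+1$ elsewhere. If the target is $m$, the score is at most $6q$ there and is $3q+(3q+1)$ elsewhere. Thus input port $1$ of core $m$ receives load $7q$.

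It remains to compute $T^*$. There are eight main flows of each size $q+1,\dots,2q$ and fifteen of size $q$. Matching size $y$ with size $3q+1-y$ arranges the former in $4q$ pairs of total size $3q+1$. The latter form five triples of total size $3q$. Give each of these $m$ sets its own core and send its flows consecutively. Put the blockers of each main flow on the other $m-1$ cores, one per core, where they share no port with any other flow. This schedule has makespan $3q+1$, the size of a blocker, so it is optimal.
\end{proof}

A port with load $7q$ needs time $7q$ under any schedule, and $7q/(3q+1)\to\frac73$. The two lemmas therefore give the following theorem.

\begin{theorem}\label{thm:tight}
Let the cores follow the list rule, or let each be scheduled optimally. The supremum of $T/T^*$ for FLPT, over all $m$, all instances and all ways of breaking ties, is $\frac73$.
\end{theorem}

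\section{Conclusion}\label{sec:conclusion}
The ratio $\frac83-\frac2{3m}$ of FLPT follows from two elementary facts: the least score is at most the average score, and two of any $m+1$ flows at a port share a core. The same facts give $\frac52-\frac1{2m}$, and a weighted count gives $\frac73$, which is tight as $m$ grows when ties are broken arbitrarily. We have not determined the exact ratio for each fixed $m$.

\end{document}
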